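# A Short Proof of Descent for the Primal-dual Active Set Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bergounioux, Ito and Kunisch proved that an augmented Lagrangian decreases along their primal-dual active set algorithm for an elliptic control problem with a one-sided control constraint, provided the control cost $\alpha$ and the penalty parameter $c$ satisfy a condition that forces $\alpha\ge2\kappa$, where $\kappa=\|\Delta^{-1}\|^2$. We prove their theorem by estimating the cost of a single comparison control from above and from below. The argument gives descent on the larger range $\alpha+\kappa\le c\le\alpha+\alpha^2/\kappa$, which is nonempty for $\alpha\ge\kappa$. For discretized problems with a diagonal control mass matrix, it gives finite termination when $\alpha$ exceeds the discrete counterpart of $\kappa$.

**Keywords:** Active set, augmented Lagrangian, merit function, optimal control.

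**AMS subject classification.** 49J20, 49M29

## 1. Introduction and formulation of the problem

The primal-dual active set strategy of Bergounioux, Ito and Kunisch [BIK] has become a standard solver for problems with pointwise control constraints. Its local behavior is explained by its equivalence with a semismooth Newton method [HIK]. Globally it can cycle [CHR], so convergence from an arbitrary starting point requires a hypothesis on the data. The main result of [BIK], their Theorem 3.1, gives a hypothesis under which an augmented Lagrangian decreases at each step.

The proof in [BIK] divides the domain into four sets according to two consecutive active sets and estimates the penalty term on each. It then bounds the new constraint violation by means of the adjoint states, and balances the resulting terms with Young's inequality. Related merit function analyses are given in [H, KRo] for more general control problems and in [KRe, Hu] for quadratic programs. The last two also partition the indices, compute the change of the cost, and bound the new violation separately. Convergence results based on other merit functions can be found in [HIK, IK].

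In this paper these steps are replaced by one comparison. We project the old iterate onto the admissible set and subtract a multiple of the new constraint violation. The cost of the resulting control is bounded above by expanding at the old iterate, and below by expanding at the new one. The theorem follows from these two bounds, with no four-set decomposition and no estimate of adjoint states.

Two ingredients are borrowed. Projections of infeasible iterates are used for a modified algorithm in [HR]. Comparing an upper and a lower quadratic bound at an auxiliary point is a classical device of convex optimization, see [N, Theorem 2.1.5]. To our knowledge, the comparison control used here is new. No result from these references is needed in our proofs.

Section 2 recalls the algorithm and its elementary properties. Section 3 contains the descent theorem and its consequence for discretized problems.

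Let $\Omega\subset\mathbb R^d$, $d\le3$, be open and bounded with smooth boundary. Given $z_d,u_d\in L^2(\Omega)$, $b\in L^\infty(\Omega)$ and $\alpha>0$, the problem is

$$
\min\ J(y,u)=\frac12\|y-z_d\|^2+\frac\alpha2\|u-u_d\|^2,\qquad -\Delta y=u,\quad y\in H_0^1(\Omega),\quad u\le b. \tag{$\mathcal P$}
$$

Here $\|\cdot\|$ and $(\cdot,\cdot)$ are the norm and inner product of $L^2(\Omega)$. Pointwise relations hold almost everywhere, and sets are identified up to null sets. Let $T=(-\Delta)^{-1}$, a bounded selfadjoint operator on $L^2(\Omega)$, and put

$$
\kappa=\|T\|^2=\|\Delta^{-1}\|^2,\qquad F(u)=J(Tu,u).
$$

For a fixed $c>0$, the optimality system of $(\mathcal P)$ is

$$
y=Tu,\qquad p=T(z_d-y),\qquad \lambda=p-\alpha(u-u_d),\qquad \lambda=\max\big(0,\lambda+c(u-b)\big). \tag{$\mathcal S$}
$$

Its last equation says that $u\le b$, $\lambda\ge0$ and $\lambda(u-b)=0$.

## 2. Presentation of the Algorithm

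The iteration of [BIK] can be written as follows.

**Algorithm**

1. Pick $u_0,\lambda_0\in L^2(\Omega)$ and let $n=1$.
2. Put $\mathcal A_n=\{u_{n-1}+\lambda_{n-1}/c>b\}$ and $\mathcal I_n=\Omega\setminus\mathcal A_n$.
3. Stop if $n\ge2$ and $\mathcal A_n=\mathcal A_{n-1}$.
4. Otherwise solve the first three equations of $(\mathcal S)$ for $(y_n,u_n,p_n,\lambda_n)$, together with
$$
u_n=b\ \text{ on }\mathcal A_n,\qquad \lambda_n=0\ \text{ on }\mathcal I_n. \tag{2.1}
$$
5. Increase $n$ by one and return to Step 2.

Step 4 is the optimality system for minimizing the strongly convex quadratic $F$ subject to $u=b$ on $\mathcal A_n$. It therefore has exactly one solution, which depends only on $\mathcal A_n$.

We shall use two facts. First, $\lambda_n=-\nabla F(u_n)$, so that

$$
F(u_n+h)-F(u_n)+(\lambda_n,h)=\frac12\|Th\|^2+\frac\alpha2\|h\|^2 .
$$

Hence, for $n\ge1$ and all $h\in L^2(\Omega)$,

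$$
\frac\alpha2\|h\|^2\ \le\ F(u_n+h)-F(u_n)+(\lambda_n,h)\ \le\ \frac{\alpha+\kappa}2\|h\|^2. \tag{2.2}
$$

Second, let $n\ge2$. By (2.1), at each point one of $u_{n-1}-b$ and $\lambda_{n-1}$ vanishes. Step 2 tests the sign of the other, so

$$
u_{n-1}\ge b,\ \ \lambda_{n-1}\ge0\ \text{ on }\mathcal A_n,\qquad\quad u_{n-1}\le b,\ \ \lambda_{n-1}\le0\ \text{ on }\mathcal I_n. \tag{2.3}
$$

These facts justify the stopping rule, as in [BIK, Theorem 2.1].

**LEMMA 2.1.** *If $n\ge1$ and $\mathcal A_{n+1}=\mathcal A_n$, then the $n$-th iterate satisfies $(\mathcal S)$ and $u_n$ is the unique optimal control.*

*Proof* - By (2.1), and (2.3) at level $n+1$, we have $u_n\le b$, $\lambda_n\ge0$ and $\lambda_n(u_n-b)=0$. Thus $(\mathcal S)$ holds. If $u\le b$, then $(\lambda_n,u-u_n)=(\lambda_n,u-b)\le0$, and (2.2) gives $F(u)\ge F(u_n)+\frac\alpha2\|u-u_n\|^2$. ∎

## 3. Convergence analysis

### 3.1. The Continuous Case

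With $\lambda^+=\max(\lambda,0)$, the merit function of [BIK] is

$$
\hat L_c(y,u,\lambda)=J(y,u)+(\lambda^+,\hat g)+\frac c2\|\hat g\|^2,\qquad \hat g=\max\Big(u-b,-\frac{\lambda^+}c\Big).
$$

We split each iterate into its admissible part and its constraint violation:

$$
u_n=\bar u_n+v_n,\qquad \bar u_n=\min(u_n,b),\qquad v_n=(u_n-b)^+ .
$$

At the $n$-th iterate, (2.1) gives $\hat g=v_n$ and $\lambda_nv_n=0$. Consequently

$$
\hat L_c(y_n,u_n,\lambda_n)=F(u_n)+\frac c2\|v_n\|^2,\qquad n\ge1. \tag{3.1}
$$

The next lemma contains the whole argument. It needs no restriction on $\alpha>0$ or $c>0$.

**LEMMA 3.1.** *For $n\ge2$, consecutive iterates satisfy*

$$
2F(u_n)+\Big(\alpha+\frac{\alpha^2}\kappa\Big)\|v_n\|^2+\alpha\|\bar u_n-\bar u_{n-1}\|^2\ \le\ 2F(u_{n-1})+(\alpha+\kappa)\|v_{n-1}\|^2. \tag{3.2}
$$

*Proof* - Let $\theta=\alpha/\kappa$ and consider the control

$$
w=\bar u_{n-1}-\theta v_n .
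$$

We first expand at $u_{n-1}$, with $h=w-u_{n-1}=-v_{n-1}-\theta v_n$. The function $v_n\ge0$ vanishes outside $\mathcal I_n$, and on $\mathcal I_n$ we have $v_{n-1}=0$ and $\lambda_{n-1}\le0$ by (2.3). Hence $(v_{n-1},v_n)=0$. Since $\lambda_{n-1}v_{n-1}=0$, also $(\lambda_{n-1},h)=-\theta(\lambda_{n-1},v_n)\ge0$. The upper bound in (2.2) gives

$$
2F(w)\le 2F(u_{n-1})+(\alpha+\kappa)\big(\|v_{n-1}\|^2+\theta^2\|v_n\|^2\big). \tag{3.3}
$$

We next expand at $u_n$. On $\mathcal A_n$ we have $w=b=u_n$ by (2.1) and (2.3), so $(\lambda_n,w-u_n)=0$. Moreover

$$
u_n-w=(\bar u_n-\bar u_{n-1})+(1+\theta)v_n .
$$

The two summands have a nonnegative product, because $\bar u_n=b\ge\bar u_{n-1}$ wherever $v_n>0$. The lower bound in (2.2) gives

$$
2F(w)\ge 2F(u_n)+\alpha\|\bar u_n-\bar u_{n-1}\|^2+\alpha(1+\theta)^2\|v_n\|^2. \tag{3.4}
$$

Since $\alpha(1+\theta)^2-(\alpha+\kappa)\theta^2=\alpha+\alpha^2/\kappa$, comparing (3.3) with (3.4) proves (3.2). ∎

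**THEOREM 3.1.** *Let $n\ge2$ and $\mathcal A_n\ne\mathcal A_{n-1}$. If*

$$
\alpha+\kappa\le c\le\alpha+\frac{\alpha^2}\kappa, \tag{3.5}
$$

*then $\hat L_c(y_n,u_n,\lambda_n)\le\hat L_c(y_{n-1},u_{n-1},\lambda_{n-1})$. If both inequalities in (3.5) are strict, then the decrease is strict or the Algorithm stops with the $n$-th iterate as the solution of $(\mathcal S)$.*

*In particular, both conclusions hold under the hypothesis of [BIK, Theorem 3.1], namely*

$$
\alpha+\gamma\le c\le\alpha-\frac{\alpha^2}\gamma+\frac{\alpha^2}{\kappa}\qquad\text{for some }\gamma>0. \tag{3.6}
$$

*Proof* - By (3.1) and (3.2), twice the decrease of $\hat L_c$ is at least

$$
(c-\alpha-\kappa)\|v_{n-1}\|^2+\Big(\alpha+\frac{\alpha^2}\kappa-c\Big)\|v_n\|^2+\alpha\|\bar u_n-\bar u_{n-1}\|^2 .
$$

This is nonnegative under (3.5). If (3.5) is strict and the decrease is zero, all three norms vanish, so $u_n=u_{n-1}$. Then $\lambda_n=\lambda_{n-1}$ and $\mathcal A_{n+1}=\mathcal A_n$, and Lemma 2.1 applies.

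Finally, (3.6) gives $\alpha^2/\gamma<\alpha^2/\kappa$, that is, $\gamma>\kappa$. Therefore $\alpha+\kappa<c<\alpha+\alpha^2/\kappa$. ∎

**REMARK 3.1.** Theorem 3.1 contains the theorem of [BIK], whose second conclusion assumes in addition that the right inequality in (3.6) is strict. Condition (3.6) forces $\alpha^2/\kappa\ge\gamma+\alpha^2/\gamma\ge2\alpha$, hence $\alpha\ge2\kappa$. Condition (3.5) can be met as soon as $\alpha\ge\kappa$.

**REMARK 3.2.** The restriction $n\ge2$ is implicit in [BIK], where $\mathcal A_0$ is not defined. For the two initializations proposed there, descent also holds at $n=1$. The unconstrained minimizer is the output of Step 4 for $\mathcal A_0=\emptyset$. The other choice, $u_0=b$, is the output for $\mathcal A_0=\Omega$ with the multiplier replaced by its positive part. This replacement changes neither $\mathcal A_1$ nor $\hat L_c$.

**REMARK 3.3.** The lower bound in (3.5) cannot be reduced. Let $\Omega$ be connected and let $\varphi>0$ be its first Dirichlet eigenfunction, so that $\|T\varphi\|^2=\kappa\|\varphi\|^2$. Take $b=0$, $u_d=\varphi$, $z_d=T\varphi$ and $u_0=\lambda_0=0$. Then $u_1=\varphi$ and $u_2=0$, and $\hat L_c$ passes from $\frac c2\|\varphi\|^2$ to $\frac{\alpha+\kappa}2\|\varphi\|^2$. We do not claim that the upper bound in (3.5) is optimal.

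### 3.2. The Discrete Case

The discretization considered in [BIK] amounts to minimizing

$$
F_h(U)=\frac12\big|M_1^{1/2}(S^{-1}M_3U-Z_d)\big|^2+\frac\alpha2\big|M_2^{1/2}(U-U_d)\big|^2
$$

over all $U\in\mathbb R^M$ with $U\le B$. Here $|\cdot|$ is the Euclidean norm, $S$ and $M_1$ are symmetric positive definite $N\times N$ matrices, $M_2$ is a positive definite diagonal matrix, and $M_3$ is an $N\times M$ matrix.

The Discretized Algorithm takes $A_n=\{i: U_i^{n-1}+\Lambda_i^{n-1}/c>B_i\}$ and has the stopping rule of Step 3. Its iterate $U^n$ minimizes $F_h$ subject to $U=B$ on $A_n$, and $\Lambda^n=-\nabla F_h(U^n)$. In terms of the spectral norm, set

$$
\kappa_h=\big\|M_1^{1/2}S^{-1}M_3M_2^{-1/2}\big\|^2 .
$$

**COROLLARY 3.1.** *If $\alpha>\kappa_h$, then for every $c>0$ and every initialization the Discretized Algorithm stops at the discrete solution after finitely many steps.*

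*Proof* - Give $\mathbb R^M$ the inner product $(U,V)=U^\top M_2V$, put $\lambda_n=M_2^{-1}\Lambda^n$, and fix any $\kappa\in(\kappa_h,\alpha)$. Since $M_2$ is diagonal, this is an $L^2$ space on $M$ points, and $\lambda_n$ has the same signs as $\Lambda^n$. Thus (2.1)–(2.3) hold for $F_h$, and so do Lemmas 2.1 and 3.1.

Because $\alpha+\kappa<2\alpha<\alpha+\alpha^2/\kappa$, inequality (3.2) shows that

$$
E_n=F_h(U^n)+\alpha\|(U^n-B)^+\|^2
$$

satisfies $E_n<E_{n-1}$ for $n\ge2$, unless $U^n=U^{n-1}$. In that case $A_{n+1}=A_n$. Now $E_n$ is determined by $A_n$, so it takes only finitely many values. Hence the iteration stops, and Lemma 2.1 identifies the last iterate as the solution. ∎

**REMARK 3.4.** Our hypothesis differs from condition (3.15) in Corollary 3.1 of [BIK], and we do not prove that corollary as printed in the HAL version. For $M_1=M_2=M_3=I$, its condition is

$$
\alpha+\gamma\le c<\alpha-\frac{\alpha^2}\gamma+\frac{\alpha^2}K,\qquad K=\|S^{-1}\|,
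$$

whereas $\kappa_h=K^2$. This condition forces $\alpha>2K$, so Corollary 3.1 above covers it whenever $K\le2$.

For large $K$ the printed condition is not sufficient, as one sees by rescaling the cycling example of [CHR]. Let

$$
H=\begin{pmatrix}4&5&-5\\5&9&-5\\-5&-5&7\end{pmatrix},\qquad q=\begin{pmatrix}2\\1\\-3\end{pmatrix}.
$$

The matrix $H$ is positive definite with $\operatorname{tr}H=20$ and $\operatorname{tr}H^{-1}=26$, so its spectrum lies in $[1/26,20]$. Take

$$
\alpha=\gamma=10^4,\quad c=2\alpha,\quad S=\big(\alpha(30H-I)\big)^{-1/2},\quad B=Z_d=0,\quad U_d=-30q .
$$

Then $K^2<600\alpha$, so $\alpha>2K$ and the printed condition holds. Up to a constant, $F_h(U)=30\alpha\big(\frac12U^\top HU+q^\top U\big)$. Started with $A_1=\{2\}$, the iteration cycles:

| $A_n$ | $U^n$ | $\Lambda^n/(30\alpha)$ | $A_{n+1}$ |
|---|---|---|---|
| $\{2\}$ | $(1/3,\,0,\,2/3)$ | $(0,\,2/3,\,0)$ | $\{1,2,3\}$ |
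| $\{1,2,3\}$ | $(0,\,0,\,0)$ | $(-2,\,-1,\,3)$ | $\{3\}$ |
| $\{3\}$ | $(-13/11,\,6/11,\,0)$ | $(0,\,0,\,-2/11)$ | $\{2\}$ |

This example concerns only the constant in the discrete corollary. It does not affect Theorem 3.1 of [BIK], which is proved in full above.
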